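# An Exponential Worst-Case Gap between Deterministic and Randomized Block Selection in Constant-Stepsize Bregman Proximal Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex objective that is $L$-smooth relative to a reference function separable over $s\ge2$ blocks. With stepsize $1/L$ and uniformly random blocks, block Bregman proximal gradient descent has expected normalized error $O(s/N)$ after $N$ updates. We prove that no deterministic selection rule with bounded lookahead has a comparable guarantee. For every $N$ and $m$ we construct a reference function in dimension $O(s+N+m)$ for which every deterministic rule that looks $m$ updates ahead has worst-case normalized error $\Omega(1/(m+\log(sN)))$. This covers the cyclic and greedy rules. For fixed $s$ and $m$, the dimension-free complexity is therefore $O(1/\varepsilon)$ with randomization and $\exp(\Omega(1/\varepsilon))$ without it. For the entropy reference function we give an adaptive deterministic rule that does attain $O(s/N)$. For this reference function and bounded solution sets, we also determine the exact worst-case limiting error of every stationary ergodic order that visits all blocks. It is given by a Shannon capacity, and it is positive for random reshuffling.

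## I. Introduction

We study the problem

$$\text{minimize } f(x_1,\dots,x_s)\quad\text{subject to } x\ge0,\tag{1}$$

where $f$ is convex and $x\in\mathbb R^n$ consists of $s\ge2$ blocks.

A block coordinate method needs a rule for choosing the next block. The usual choices are the *randomized* rule [2], the *greedy* rule [3] and the *cyclic* rule [4]. When $\nabla f$ is Lipschitz continuous, their standard guarantees differ by factors polynomial in $s$, and such differences do occur [5].

Relative smoothness [6], [7] replaces the Lipschitz assumption by a comparison of $f$ with a reference function $h$. Gao, Lu, Liu and Chu [1] compared the three rules in this framework. For nonconvex problems they give the stationarity rate $O(s/\sqrt k)$ for a cyclic method, and $O(\sqrt{s/k})$ for both the greedy and the randomized versions of a two-reference method. Their constants involve the strong convexity of $h$ and the Lipschitz constant of $\nabla h$, so Euclidean regularity is still used. For convex problems, the randomized rule is known to need neither constant [8], [9].

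This leaves open whether a cyclic, greedy or other deterministic rule can match the randomized rule under relative smoothness alone. The closest lower bounds do not decide the question. Those in [10], [11] have order $1/N$ and exclude acceleration. The stagnation theorem in [12] moves the starting point toward a spurious stationary point as the horizon grows, and it concerns full updates. The separation of deterministic from randomized finite-sum methods in [13] is polynomial. We prove the following results for constant stepsizes $\alpha\le1/L$.

**Exponential separation**: for a constructed reference function that is disclosed to the rule, every deterministic rule with lookahead $m$ has worst-case normalized error $\Omega(1/(m+\log(sN/(\alpha L))))$ after $N$ updates. The dimension is only $O(s+N+m)$.

**A deterministic rule for the entropy**: when $h$ is the entropy, a greedy rule with full gradients and one auxiliary vector attains the randomized bound within a factor of two.

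**Exact limiting error**: for the entropy and bounded solution sets, a stationary ergodic order that visits all blocks has worst-case limiting error $(1-e^{-I^*})L\|x^*\|_1$. Here $I^*$ is the capacity of the channel from the current block to the preceding blocks.

## II. Preliminaries

### A. Notation

We write $[s]=\{1,\dots,s\}$. The vectors $\mathbf e_j$ are the standard basis, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Exponentials, logarithms and the product $\odot$ act componentwise. The gradient in block $b$ is $\nabla_bf$, and

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .$$

The *entropy* is $h(x)=\sum_j(x_j\log x_j-x_j)$. Its Bregman distance is $D(u,x)=\sum_j(u_j\log(u_j/x_j)-u_j+x_j)$, with the usual conventions at zero.

### B. Block Bregman Proximal Gradient

**Assumption 1.**

(i) $h(x)=\sum_bh_b(x_b)$ is either differentiable and strongly convex on $\mathbb R^n$, or it is the entropy. In the second case $x^0>0$.

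(ii) On $\mathbb R^n_+$, the function $f$ is continuous, is differentiable wherever $h$ is, and has a minimizer $x^*$. Both $f$ and $Lh-f$ are convex.

(iii) The stepsize is a constant $\alpha\in(0,1/L]$.

We use the block Bregman update of [1, Section III] with an arbitrary selection rule.

> **Algorithm 1.** Choose $x^0\ge0$. For $k=0,1,\dots$, select $b=b_k\in[s]$, keep the other blocks fixed, and set
> $$x_b^{k+1}=\arg\min_{u\ge0}\ \langle\nabla_bf(x^k),u\rangle+\tfrac1\alpha D_{h_b}(u,x_b^k).$$

Put $f^*=f(x^*)$ and $\Delta_k=f(x^k)-f^*$. The next two statements are known [8], [9]. All proofs are in the Appendix.

**Lemma 1.** *Under Assumption 1, for every $u\ge0$ and $b=b_k$,*

$$f(x^{k+1})+\tfrac1\alpha D_h(u,x^{k+1})\le f(x^k)+\tfrac1\alpha D_h(u,x^k)+\langle\nabla_bf(x^k),u_b-x_b^k\rangle.\tag{2}$$

*In particular, $D_h(x^k,x^{k+1})\le\alpha(\Delta_k-\Delta_{k+1})$.*

**Proposition 1.** *Under Assumption 1, independent uniform selection gives*

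$$\mathbb E\,\Delta_N\le\frac{s}{s+N}\Big(\tfrac1\alpha D_h(x^*,x^0)+\Delta_0\Big).\tag{3}$$

## III. Deterministic Block Selection

We allow deterministic rules much more information than they normally use.

**Definition 1.** A *deterministic rule with lookahead $m$* knows $h,L,\alpha,x^0$ and has unlimited memory and computing power. To select $b_k$, it may inspect $f$ locally at every point reachable from one of $x^0,\dots,x^k$ by at most $m$ updates. Local inspection means that two objectives which coincide near all these points produce the same choice.

Lookahead one includes every fixed order. It also includes the greedy rules that select the largest partial gradient, the longest step, the largest model decrease or the largest actual decrease.

**Theorem 1 (Lower bound for deterministic rules).** *There is an absolute constant $c>0$ with the following property. Given $s\ge2$, $N,m\ge1$ and $0<\alpha\le1/L$, there exist $n=O(s+N+m)$, a point $x^0$, and a block-separable, strongly convex $h$ with locally Lipschitz gradient. For every deterministic rule with lookahead $m$, there is then an objective satisfying Assumption 1, with a minimizer $x^*$, such that*

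$$LD_h(x^*,x^0)+\Delta_0\le1,\qquad \Delta_N\ge\frac{c}{m+\log\big(sN/(\alpha L)\big)}.\tag{4}$$

Take $\alpha=1/L$ and normalize instances as in (4). The randomized rule reaches expected error $\varepsilon$ within $\lceil s/\varepsilon\rceil$ updates. A deterministic guarantee valid for all dimensions and reference functions requires

$$N\ge s^{-1}\exp(c/\varepsilon-m).$$

**Remark 1.**

(i) The reference function depends on $s,N,m,\alpha,L$, but not on the rule. It has the qualitative regularity assumed in [1], with a very large condition number.

(ii) The theorem concerns selection in Algorithm 1. The full Bregman gradient method is deterministic and has rate $O(1/N)$ [6], [7].

The proof uses a resisting oracle in the sense of [14]. By (2), progress toward $x^*$ is governed by $\langle\nabla_bf,x_b^*-x_b\rangle$. These numbers sum to at most $-\Delta_k$, so a random block makes progress on average. We arrange that the selected block makes almost none. To conceal this from the rule, we place exponentially many candidate solutions near well-separated corners of one norm ball. The part of $f$ that identifies the true candidate is switched off near the iterates. Spreading the switch over many length scales preserves convexity and relative smoothness for all candidates at once.

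## IV. Block Selection for the Entropy

In this section $h$ is the entropy, so the update is $x_b^{k+1}=x_b^k\odot\exp(-\alpha\nabla_bf(x^k))$. Both results rest on the following strengthening of the gradient inequality.

**Lemma 2.** *Under Assumption 1 with the entropy, let $x>0$ and $g=\nabla f(x)$. Then*

$$f(x)-f^*\le\langle g,x\rangle-L\langle x^*,e^{g/L}-\mathbf 1\rangle.\tag{5}$$

### A. A deterministic rule

The right side of (5) is affine in the unknown minimizer. This lets one auxiliary vector track all candidates. The rule below combines the auxiliary-sequence idea of [15] with derandomization by pessimistic estimators [16].

> **Algorithm 2.** Set $w^0=x^0>0$. For $k=0,1,\dots$:
>
> 1. Compute $g=\nabla f(x^k)$, $v=e^{g/L}-\mathbf 1$ and $\hat w=w^k\odot e^{-v/s}$.
> 2. Select $b$ maximizing $\langle g_b,x_b^k\rangle-L\langle v_b,\hat w_b\rangle$, and update $x_b$ as in Algorithm 1.
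> 3. Set $w_b^{k+1}=\hat w_b\odot e^{g_b/L}$, and $w^{k+1}_{b'}=\hat w_{b'}$ for $b'\ne b$.

**Theorem 2 (Convergence of Algorithm 2).** *Under Assumption 1 with the entropy,*

$$\Delta_N\le\frac{s}{s+N}\Big(\big(\tfrac1\alpha+L\big)D(x^*,x^0)+\Delta_0\Big).$$

### B. Orders that do not depend on the objective

Let $(b_k)_{k\in\mathbb Z}$ be stationary and ergodic, with $p_b=\mathbb P(b_0=b)>0$ for every $b$. The algorithm uses its terms with $k\ge0$.

**Definition 2.** Let $P_b$ be the law of $(b_{-1},b_{-2},\dots)$ given $b_0=b$. For a probability vector $\beta$, put $P_\beta=\sum_b\beta_bP_b$. The *capacity* of the order is

$$I^*=\max_\beta I(\beta),\qquad I(\beta)=\sum_b\beta_b\,\mathrm{KL}(P_b\|P_\beta).$$

We have $0\le I^*\le\log s$. Moreover, $I^*=0$ exactly when $b_0$ is independent of the past, that is, when the order is i.i.d.

**Theorem 3 (Exact limiting error).** *Run Algorithm 1 with the entropy, an order as above, and any $\alpha\in(0,1/L]$.*

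(i) *If Assumption 1 holds and the solution set is bounded, then almost surely*

$$\lim_{k\to\infty}\Delta_k\le(1-e^{-I^*})L\|x^*\|_1 .$$

(ii) *Let $0<\gamma<1-e^{-I^*}$ and $\varepsilon>0$. There is a finite-dimensional instance as in (i), with a minimizer $x^*>0$, for which*

$$\mathbb P\big(\Delta_k\ge\gamma L\|x^*\|_1\text{ for all }k\big)\ge1-\varepsilon.$$

In (ii), the block dimensions may depend on the order, $\alpha L$ and $\gamma$, and the objective need not be differentiable on the boundary. The construction stores the past blocks in some coordinates. It uses that record to bet on the next block, in the manner of Kelly [17]. Winning bets drive the remaining coordinates to zero, although they are positive at $x^*$.

## V. Applications to Common Orders

Let $P$ be the law of the past, and put $q_b=\mathbb P(b_0=b\mid b_{-1},b_{-2},\dots)$. Suppose that $p_b=1/s$ and that

$$\mathrm{KL}(P_b\|P)=\mathbb E[\log(sq_b)\mid b_0=b]$$

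does not depend on $b$. This common value is $I^*$, because $I(\beta)\le\sum_b\beta_b\mathrm{KL}(P_b\|P)$, with equality for uniform $\beta$. In the setting of Theorem 3 we obtain the following values.

| Order | $I^*$ | Worst limiting error divided by $L\lVert x^*\rVert_1$ |
|---|---|---|
| Independent sampling | $0$ | $0$ |
| Stationary random walk on a connected simple $d$-regular graph | $\log(s/d)$ | $1-d/s$ |
| Random reshuffling | $\log s-\frac1s\log s!$ | $1-(s!)^{1/s}/s$ |
| Cyclic | $\log s$ | $1-1/s$ |

The last two orders are made stationary by a uniform initial phase. Conditioning on the phase shows that the same values hold when the run begins at the start of an epoch.

For reshuffling, the past determines the phase almost surely, since every wrong alignment produces a window with a repeated block. Hence $1/q_{b_0}$ is uniform on $[s]$, which gives the table entry. This limiting error tends to $1-1/e$ as $s\to\infty$. It is the same for every admissible constant stepsize.

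## VI. Concluding Remarks

For convex problems with general reference functions and constant stepsizes, deterministic selection with bounded lookahead is exponentially worse than random selection in dimension-free complexity. For the entropy, an adaptive rule removes this gap, while the limiting error of a stationary ergodic order is determined by its capacity. We have not proved a deterministic upper bound matching (4), and the lower bounds do not cover variable stepsizes.

## VII. Appendix

### A. Proof of Lemma 1 and Proposition 1

Write $x=x^k$, $x^+=x^{k+1}$ and $g=\nabla f(x)$. Optimality of the update gives

$$\alpha\langle g_b,x_b^+-u_b\rangle\le D_h(u,x)-D_h(u,x^+)-D_h(x^+,x).$$

Relative smoothness gives $f(x^+)\le f(x)+\langle g_b,x_b^+-x_b\rangle+\alpha^{-1}D_h(x^+,x)$. Together these prove (2), and $u=x$ gives the descent property.

For $u=x^*$, the average over $b$ of the last term in (2) is at most $-\Delta_k/s$. Summing and using $\Delta_k\ge\Delta_N$ proves (3). ∎

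### B. Proof of Theorem 1

Here $C$ denotes absolute constants. For each $\alpha\in(0,1]$ we construct $h$ and $x^0$ such that every rule has a convex objective with

$$C_0h-f\text{ convex},\qquad\Delta_N\ge\tfrac12,\qquad D_h(x^*,x^0)+\Delta_0\le C\big(m+\log(sN/\alpha)\big),\tag{6}$$

where $C_0\ge1$ is absolute. To deduce (4), use this construction with stepsize $\alpha L/C_0$, multiply $f$ by $L/C_0$, and rescale $f$ and $h$ by a common factor.

We work without constraints. The construction uses finitely many objectives, inspected points and chosen minimizers. One final translation puts all these points in the open orthant, where the constraint does not change the updates.

**Step 1: a norm with many corners.** Put $K=N+m+1$. There are unit vectors $a^u\in\mathbb R^{12K}$, indexed by $u\in\{0,1\}^K$, with $|\langle a^u,a^{u'}\rangle|\le1/2$ for $u\ne u'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^Ke^{-12K/8}<1$.

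For $t=(\zeta,\pi,v)\in\mathbb R\times\mathbb R^K\times\mathbb R^{12K}$, define

$$p_0(t)=\max_u\Big\{|\langle a^u,v\rangle|+\tfrac14\|\pi-\zeta u\|_\infty\Big\}.$$

At $\hat u=(1,u,a^u)$, the term indexed by $u$ equals $1$ and the others are at most $3/4$. Write $p_0=\max_i|\ell_i|$ with finitely many linear forms, and set

$$p(t)=\Big(\sum_i\ell_i(t)^{2q}+(\epsilon\|t\|)^{2q}\Big)^{1/(2q)}+\epsilon\|t\|.$$

For small $\epsilon>0$ and a large integer $q$, this is a norm, smooth away from zero, with

$$p\ge p_0,\qquad1\le p(\hat u)\le1+\tfrac1{400},\qquad\|\pi\|_\infty\le4p(t),\qquad|\zeta|\le8p(t).\tag{7}$$

The last two bounds follow by taking $u=0$ and $u=\mathbf 1$.

Dots will denote derivatives along an arbitrary straight line. At $t\ne0$, put

$$r=p(t),\qquad X=\dot r,\qquad Y=(r\ddot r)^{1/2},\qquad \dot t_\perp=\dot t-Xt/r.$$

The kernel of $\nabla^2p(t)$ is exactly $\mathbb Rt$, and $\langle\nabla p(t),\dot t_\perp\rangle=0$. Homogeneity and compactness therefore give a constant $\Gamma$, depending only on $p$, with

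$$p(\dot t_\perp)\le\Gamma Y.\tag{8}$$

**Step 2: the reference function.** Let $\mu=1/(sK)$ and $\delta=c_0\alpha^2\mu^3$, where $c_0>0$ is a sufficiently small absolute constant. A large parameter $T$ will be chosen last. Define $\phi$ and $\varphi$ by $\phi(0)=\varphi(0)=\varphi'(0)=0$ and

$$\phi'(r)=\frac1{3T}\log\frac{1+re^{3T}}{1+r}\quad(r\ge0),\qquad\varphi''(\zeta)=\frac1{\delta+|\zeta|}.$$

The function $\phi'$ is increasing and concave, with $0\le\phi'\le1$ and $\phi'(e^{-2T})\ge1/3$. For $\Phi=\phi\circ p$ we have $\ddot\Phi=\phi''(r)X^2+\phi'(r)Y^2/r$. Hence, for large $T$,

$$\ddot\Phi\ge\frac{X^2/T+Y^2}{5r}\quad(e^{-2T}\le r\le e^{-T}),\qquad\ddot\Phi\ge\frac{e^T}{5T}(X^2+Y^2)\quad(0<r\le e^{-T}).\tag{9}$$

Every block has a scalar coordinate $y_b$. Blocks 1 and 2 also have a vector $t_b=(\zeta_b,\pi_b,v_b)$. Thus $n=s+2(1+13K)$. Set

$$H(t)=200m\,\Phi(t)+\varphi(\zeta)+(p(t)-2)_+^3,\qquad h=\tfrac12\|y\|^2+H(t_1)+H(t_2).$$

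For $J(r)=200m\phi(r)+(r-2)_+^3$, both $J''(r)$ and $J'(r)/r$ are bounded away from zero, and are bounded above on bounded intervals. By (8), $h$ is strongly convex, and its gradient is locally Lipschitz. Uniformly in $T$,

$$0\le H(t)\le C\big(m+\log(1/\delta)\big)\tag{10}$$

whenever $p(t)$ is bounded by an absolute constant. Fix $\nu\in(0,1/(4m)]$, independent of $T$, such that $\nu H(\hat u)\le1/20$ for all $u$.

The starting point is $y=(1,0,\dots,0)$, $t_1=t_2=0$. The sum $\tau=\sum_by_b$ will serve as a clock. Put $\tau_k=(1-\alpha\mu)^k$ for $0\le k<K$. These numbers lie in $[1/2,1]$ and are at least $\alpha\mu/2$ apart.

**Step 3: one objective for each word.** Fix $\omega\in[s]^K$. Index its letters and the coordinates of $\mathbb R^K$ by $0,\dots,K-1$. Define $u_1,u_2\in\{0,1\}^K$ by

$$u_{1,k}=1_{\{\omega_k\ne1\}},\qquad u_{2,k}=1_{\{\omega_k=1\}}.$$

For $b=1,2$, let $\theta_b^k=0$ for $k\le0$, and define

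$$g_b^k=\frac{\theta_b^{k-m}}{4m}-\mathbf e_k,\qquad
\theta_b^{k+1}=\begin{cases}(1-\alpha\nu)\theta_b^k-g_b^k,&\omega_k=b,\\ \theta_b^k,&\omega_k\ne b.\end{cases}\tag{11}$$

We claim that

$$\|\theta_b^k\|_1\le12m,\qquad\|g_b^k\|_1\le4,\qquad\langle g_b^k,u_b\rangle=-u_{b,k}.\tag{12}$$

Suppose the first bound holds up to time $k$. Then so does the second, and each increment of $\theta_b$ so far has $\ell_1$ norm at most $7$. If $\omega_k=b$, then

$$\theta_b^{k+1}=\Big(1-\alpha\nu-\frac1{4m}\Big)\theta_b^k+\frac{\theta_b^k-\theta_b^{k-m}}{4m}+\mathbf e_k,$$

whose norm is at most $12m-3+7/4+1<12m$. This proves both bounds by induction. The identity holds because $\theta_b^{k-m}$ is supported on indices $j$ with $\omega_j=b$, where $u_{b,j}=0$.

Put $z^k=10(1-u_{1,k},1-u_{2,k})$, which is $(10,0)$ or $(0,10)$. Interpolate the values $z^k$ and $g_b^k$ at $\tau_k$ by smooth functions $z(\tau)$ and $g_b(\tau)$. Use convex combinations of consecutive values, constant near every $\tau_k$ and on each side of $[\tau_{K-1},1]$. A fixed smooth transition makes their $j$-th derivatives at most $C(\alpha\mu)^{-j}$ in $\ell_1$ norm, for $j=1,2$.

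We also need a fixed convex function on $\mathbb R^2$. Let $S$ be smooth and convex, with $S(a)=(a-1)_+$ outside $[0.9,1.1]$. Define

$$R(z)=0.9\sqrt{1+\|z\|^2},\qquad\Theta(z)=R+\sum_{b=1}^2R\,S(z_b/R).$$

The last expression is jointly convex in $(R,z)$. Each of its two summands has $R$-derivative in $[-1,0]$. At $R=R(z)$, at most one of these derivatives is nonzero, since at most one ratio $z_b/R$ exceeds $0.9$. The total $R$-derivative is thus nonnegative, and the chain rule shows that $\Theta$ is convex.

Direct substitution gives $\Theta\ge0$, $\Theta(z)=z_b$ near $10\mathbf e_b$, and $\Theta=R$ on the diagonal. Also, $\Theta$ is the restriction to $(1,z)$ of a function that is smooth and 1-homogeneous on $\mathbb R^3\setminus\{0\}$. Consequently,

$$\|\nabla\Theta\|\le C,\qquad\|\nabla^2\Theta(z)\|\le C/(1+\|z\|).\tag{13}$$

Fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\chi(r)=\chi_0(T^{-1}\log r)$, with $\chi(0)=0$. With $r_b=p(t_b)$, define

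$$W_b=\langle g_b(\tau),\pi_b-\zeta_bu_b\rangle,$$

$$G_b=(1-\chi(r_b))W_b+16\chi(r_b)\big(r_b-\langle a^{u_b},v_b\rangle\big),$$

$$F=\delta\,\Theta\big((\zeta_1,\zeta_2)/\delta+z(\tau)\big)-\zeta_1-\zeta_2.$$

The objective is

$$f^\omega=\frac\mu2\tau^2+F+\sum_{b=1}^2\Big(G_b+\nu H(t_b)+(r_b-2)_+^3\Big).\tag{14}$$

**Step 4: convexity and relative smoothness.** The functions $f^\omega$ and $h$ are $C^1$. They are $C^2$ outside the subspaces $t_b=0$, which have codimension at least two. By continuity, it suffices to check second derivatives outside these subspaces.

By (13), the bound $\|z(\tau)\|\le10$ and the choice of $\delta$,

$$-\frac\mu2\dot\tau^2\le\ddot F\le\frac\mu2\dot\tau^2+C\sum_{b=1}^2\frac{\dot\zeta_b^2}{\delta+|\zeta_b|}.\tag{15}$$

Next consider $G_b$, dropping the subscript. By (7) and (12),

$$|W|\le16\big(r-|\langle a^u,v\rangle|\big).$$

For fixed $\tau$, the linear form $\Lambda(t)=W+16\langle a^u,v\rangle$ therefore satisfies $|\Lambda|\le16p$. We have $G=W+\chi Q$, where $Q=16r-\Lambda\in[0,32r]$.

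Along a line with $\tau$ fixed, $\dot Q=QX/r-\Lambda(\dot t_\perp)$ and $\ddot Q=16Y^2/r$. Differentiation gives

$$r\ddot G=\Big(16\chi+\frac{\chi_0'Q}{Tr}\Big)Y^2+\frac{\chi_0'Q}{Tr}X^2+\frac{\chi_0''Q}{T^2r}X^2-\frac{2\chi_0'}{T}X\Lambda(\dot t_\perp).\tag{16}$$

The first two terms are nonnegative and at most $Cr\ddot\Phi$. On the shell $e^{-2T}\le r\le e^{-T}$ this follows from (9). For larger $r$ it follows from $\phi'\ge1/3$, and for smaller $r$ they vanish.

The last two terms vanish off the shell. By (8), their absolute value is at most

$$C\big(X^2/T^2+\Gamma|X|Y/T\big)\le C\big(T^{-1}+\Gamma T^{-1/2}\big)(X^2/T+Y^2)=o(1)\,r\ddot\Phi.$$

Here and below, $o(1)$ is uniform in the point, the direction and $\omega$ as $T\to\infty$.

When $\tau$ also varies, the additional terms come from $(1-\chi)W$. They vanish for $r>e^{-T}$. Elsewhere, since $p(\dot t)\le|X|+\Gamma Y$, their absolute value is at most

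$$C'\big(e^{-T}\dot\tau^2+|\dot\tau|(|X|+Y)\big)=o(1)(\dot\tau^2+\ddot\Phi).$$

The constant $C'$ does not depend on $T$, and the last step uses the second bound in (9). We conclude that

$$-o(1)(\dot\tau^2+\ddot\Phi)\le\ddot G\le C\ddot\Phi+o(1)(\dot\tau^2+\ddot\Phi).\tag{17}$$

For large $T$, the terms $\mu\tau^2/2$ and $\nu H$ in (14) absorb the negative parts of (15) and (17). Thus $f^\omega$ is convex. The upper bounds, together with $\mu\dot\tau^2\le\|\dot y\|^2$, show that $C_0h-f^\omega$ is convex for an absolute $C_0$.

**Step 5: what the rule sees.** Consider a point with $\tau=\tau_l$ and

$$\nabla H(t_b)=(0,\alpha\theta_b,0),\qquad\|\theta_b\|_1\le16m\qquad(b=1,2).\tag{18}$$

Every summand of $H$ is convex and minimized at zero. Hence (7) gives

$$200m\,\phi'(r_b)r_b\le\langle\nabla H(t_b),t_b\rangle\le64m\,r_b.$$

It follows that $\phi'(r_b)<1/3$, so $r_b<e^{-2T}$ and $\chi$ vanishes nearby. For large $T$, the argument of $\Theta$ lies in the neighborhood of $z^l$ where $\Theta$ is linear. Locally, therefore,

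$$F=10\delta-\sum_bu_{b,l}\zeta_b,\qquad G_b=\langle g_b^l,\pi_b\rangle+u_{b,l}\zeta_b,$$

where we used (12). The terms containing $u_{b,l}$ cancel, leaving

$$f^\omega=\frac\mu2\tau^2+10\delta+\sum_{b=1}^2\big(\langle g_b^l,\pi_b\rangle+\nu H(t_b)\big)\tag{19}$$

near the point.

An update of any block now changes $\tau_l$ to $\tau_{l+1}$. If that block is $b\le2$, it also changes $\theta_b$ to $(1-\alpha\nu)\theta_b-g_b^l$. Thus the run driven by $\omega$ follows (11). Any $m$ further updates increase $\|\theta_b\|_1$ by at most $4m$. So (18) and (19) hold at all points inspected up to any time $k\le N$.

At those points $l\le k+m$. By (11), $g_b^l$ then depends only on $\omega_0,\dots,\omega_{k-1}$. Everything the rule sees at time $k$ is consequently determined by this prefix. Define $\omega_k$ recursively to be its choice for $k<N$, and complete the word arbitrarily. On $f=f^\omega$, the rule follows $\omega$ for $N$ updates.

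**Step 6: the error.** By (19), $f(x^0)\le1$ and $f(x^N)\ge10\delta-32e^{-2T}\ge0$ for large $T$.

At $\tau=0$ and $t_b=\hat u_b$, we have $F\le0.9\sqrt2-2+C\delta\le-0.7$. At the same point $G_b\le0.04$, $\nu H(t_b)\le0.05$, and the cubic terms vanish. Hence $f^*<-1/2$.

Finally, $G_b\ge W_b\ge-16r_b$ and (7) imply

$$f\ge\frac\mu2\tau^2+\sum_{b=1}^2\big((r_b-2)_+^3-24r_b\big).$$

Thus the minimum is attained, $f^*\ge-C$, and every minimizer has $r_b\le C$. It also has $\tau\in[0,1]$, since only $\mu\tau^2/2$ varies with $\tau$ outside that interval. Choose a minimizer with $y=(\tau,0,\dots,0)$. By (10),

$$D_h(x^*,x^0)\le\tfrac12+H(t_1^*)+H(t_2^*)\le C\big(m+\log(sN/\alpha)\big).$$

This proves (6). ∎

In the remaining proofs $h$ is the entropy. Rescaling $f$ and $\alpha$ lets us take $L=1$.

### C. Proof of Lemma 2

Restrict $f$ and $h-f$ to the face of the orthant whose relative interior contains $x^*$. They are convex and their sum is differentiable at $x^*$, so both are differentiable there along the face. The gradient of the restricted $f$ vanishes at $x^*$. For every $w$ in the face, it follows that

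$$f(x)+\langle g,w-x\rangle\le f(w)\le f^*+D(w,x^*).$$

Substituting $w=x^*\odot e^g$ gives (5). ∎

### D. Proof of Theorem 2

Let $V_k=\Delta_k+\alpha^{-1}D(x^*,x^k)+D(x^*,w^k)$. The update of $w$ gives

$$D(x^*,w^{k+1})-D(x^*,w^k)=\tfrac1s\langle x^*,v\rangle-\langle x_b^*,g_b\rangle+\langle v_b,\hat w_b\rangle+\|\hat w\|_1-\|w^k\|_1.$$

Add (2) with $u=x^*$, and use that the selected score is at least the average score. We obtain

$$V_{k+1}-V_k\le\tfrac1s\big(\langle x^*,v\rangle-\langle g,x^k\rangle\big)+\langle\hat w,\mathbf 1+v/s\rangle-\|w^k\|_1\le-\Delta_k/s.$$

The last inequality uses (5) and $e^{-a}(1+a)\le1$. Summation and monotonicity of $\Delta_k$ finish the proof. ∎

### E. Proof of Theorem 3(i)

Write $g^k=\nabla f(x^k)$. The level sets of $f$ are bounded, so the iterates are bounded. Since $g_j^k\le f(x^k+\mathbf e_j)-f(x^k)$, the gradient entries are bounded above.

**Step 1: the term $\langle g^k,x^k\rangle$.** Lemma 1 and $D(x,y)\ge\sum_j(\sqrt{x_j}-\sqrt{y_j})^2$ give $x^{k+1}-x^k\to0$. Put $\rho_b(x)=\langle\nabla_bf(x),x_b\rangle$. Then

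$$\alpha\rho_{b_k}(x^k)=D(x^k,x^{k+1})+\|x^k\|_1-\|x^{k+1}\|_1\longrightarrow0.$$

Let $x'$ be $x$ with block $b$ multiplied by $1+a$, where $a>0$. Convexity and relative smoothness give

$$0\le\frac{f(x')-f(x)}a-\rho_b(x)\le\frac a2\|x_b\|_1.$$

Hence $\rho_b$ is bounded and uniformly continuous on bounded subsets of the open orthant.

For fixed $J$, it follows that $\langle g^k,x^k\rangle\to0$ along the times $k$ at which $b_k,\dots,b_{k+J}$ contains every block. By ergodicity, the density of those times tends to one as $J\to\infty$. Thus, almost surely,

$$\frac1N\sum_{k<N}|\langle g^k,x^k\rangle|\longrightarrow0.\tag{20}$$

**Step 2: weighted gradients.** Put $\ell_b^k=\mathbb P(b_k=b\mid b_i,\ i<k)/p_b$, so that $\ell_b^0=dP_b/dP$. Fix $A>0$ and let $\tilde g_j^k=\max(g_j^k,-A)$. For a coordinate $j$ in block $b$,

$$\sum_{k<N}1_{\{b_k=b\}}\tilde g_j^k\ge\alpha^{-1}\log(x_j^0/x_j^N),$$

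and the right side is bounded below. The strong law for bounded martingale differences gives

$$\liminf_N\frac1N\sum_{k<N}\ell_b^k\tilde g_j^k\ge0\quad\text{almost surely}.\tag{21}$$

**Step 3: capacity.** Let $\beta$ maximize the continuous function $I$. We use the standard fact that $\mathrm{KL}(P_b\|P_\beta)\le I^*$ for every $b$. To verify it, take $\beta'=(1-a)\beta+a\mathbf e_b$ and note that

$$I^*\ge I(\beta')\ge(1-a)I^*+a\,\mathrm{KL}(P_b\|P_{\beta'}).$$

Then let $a\downarrow0$ and use lower semicontinuity.

Put $\bar\ell^k=\sum_b\beta_b\ell_b^k$ and $t=e^{-I^*}$. Then $\mathbb E\bar\ell^k=1$ and

$$\mathbb E\,D(t\ell_b^k,\bar\ell^k)=t\,\mathrm{KL}(P_b\|P_\beta)+t\log t-t+1\le1-t.\tag{22}$$

For scalars $a,w\ge0$, the inequality $D(a,we^g)\ge0$ gives $w(1-e^g)\le D(a,w)-ag$. Combining this with (5) and $e^{\tilde g}\le e^g+e^{-A}$ yields

$$\bar\ell^k\Delta_k\le\bar\ell^k\big(\langle g^k,x^k\rangle+e^{-A}\|x^*\|_1\big)+\sum_b\sum_{j\in\text{block }b}x_j^*\big(D(t\ell_b^k,\bar\ell^k)-t\ell_b^k\tilde g_j^k\big).$$

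The weights $\bar\ell^k$ are bounded. Averaging, and using (20)–(22) with the ergodic theorem, gives $\lim_k\Delta_k\le(1-t+e^{-A})\|x^*\|_1$. Let $A\to\infty$. ∎

### F. Proof of Theorem 3(ii)

We use Dragomir's interpolation conditions for entropy-smooth functions [18, Chapter 5]. Because we need infinitely many data points, we include a proof. It uses the Bregman–Moreau envelope [19], as does [11]. Put $\psi(a)=e^a-1-a$.

**Lemma 3.** *Let $(x^i,g^i,f_i)$ be a bounded family with $x^i>0$. Suppose that, for all $i,i'$,*

$$f_i-f_{i'}-\langle g^{i'},x^i-x^{i'}\rangle\ge\sum_jx_j^i\,\psi(g_j^{i'}-g_j^i).\tag{23}$$

*Then there is a continuous, coercive, convex $f$ on $\mathbb R^n_+$, differentiable in the interior, such that $h-f$ is convex, $f(x^i)=f_i$ and $\nabla f(x^i)=g^i$.*

*Proof.* Define $A_i(y)=f_i-\langle g^i,x^i\rangle+\langle e^{g^i}-\mathbf 1,y\rangle$ and $y^i=x^i\odot e^{-g^i}$. Condition (23) says that $A_i(y^i)\ge A_{i'}(y^i)$. Put

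$$A(y)=\max\Big\{\sup_iA_i(y),\ (e-1)\|y\|_1-R\Big\},\qquad f(x)=\inf_{y>0}\{A(y)+D(x,y)\},$$

with $R$ so large that $A(y^i)=A_i(y^i)$ for all $i$. The identity

$$\langle e^g-\mathbf 1,y\rangle+D(x,y)=\langle g,x\rangle+D(x,y\odot e^g)$$

gives $f(x)\ge\|x\|_1-R$. It also gives $f(x)\ge f_i+\langle g^i,x-x^i\rangle$, with equality at $x^i$.

Joint convexity of $D$ makes $f$ convex. The function $h-f$ is finite and is a supremum of affine functions. It is therefore convex, and it is continuous on the orthant, because a finite lower semicontinuous convex function on a polyhedron is continuous [20, Theorem 10.2]. Finally, $f$ and $h-f$ are differentiable in the interior because they are convex and their sum is differentiable. ∎

**Step 1: bets on the next block.** With the notation of Appendix E, set $r_b=\beta_b\ell_b^0/\bar\ell^0$, taking $r$ uniform where $\bar\ell^0=0$. This probability vector satisfies

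$$\sum_{b:\beta_b>0}\beta_b\big(\mathbb E[\log r_b\mid b_0=b]-\log\beta_b\big)=I^*.$$

Mix $r$ with a small multiple of the uniform vector, and then take its conditional expectation given finitely many preceding blocks. By martingale convergence, the resulting loss on the left side can be made arbitrarily small. The new $r$ is bounded away from zero.

For this $r$, put

$$\kappa_b=\mathbb E[\log r_b\mid b_0=b],\qquad Z=\sum_be^{\kappa_b},\qquad u_b=e^{\kappa_b}/Z.$$

Jensen's inequality gives $\log Z\ge\sum_{\beta_b>0}\beta_b(\kappa_b-\log\beta_b)$. We can therefore choose the approximation and $\epsilon_1>0$ so that $\gamma_2:=1-e^{\epsilon_1}/Z>\gamma$.

For a finite word $\sigma$, evaluate $r(\sigma)$ on its last letters. Use the uniform vector if the word is too short or that window has probability zero. Define the bounded bets

$$a_b^\sigma=\log r_b(\sigma)-\kappa_b+\epsilon_1,\qquad\text{so that}\qquad\sum_bu_b(e^{a_b^\sigma}-1)=-\gamma_2.\tag{24}$$

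Let $S_b(\sigma)=\sum_{i:\sigma_i=b}a_b^{\sigma_0\cdots\sigma_{i-1}}$. The ergodic theorem gives $S_b(b_0\cdots b_{k-1})/k\to p_b\epsilon_1$ almost surely. Put $\kappa=\frac12\epsilon_1\min_bp_b$. Let $\mathcal W$ consist of the words all of whose prefixes $\sigma$ satisfy

$$S_b(\sigma)\ge\kappa|\sigma|-B\quad\text{for every }b.$$

For large $B$, all prefixes of the random order lie in $\mathcal W$ with probability at least $1-\varepsilon$.

**Step 2: recording the history.** Choose $\mu\in(0,1)$ such that $\lambda=1-\alpha\mu$ satisfies $\lambda^4\ge e^{-\alpha\kappa}$. Choose an integer $d$ with $\lambda^d\le1/3$.

Each block has one counter, $d$ registers and one further coordinate $z_b$. Collect all counters and registers in a vector $y=e^\xi$. Initially $\xi$ is $1$ on the counters and $0$ on the registers, and $z_b=\delta$. The small positive numbers $\eta$ and $\delta$ will be chosen in that order.

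Let $\pi^k$ equal $\eta\lambda^{2k}$ on register $k\bmod d$ of each block, and zero elsewhere. For $\sigma\in\mathcal W$ of length $k$, prescribe

$$g^\sigma=(\mu\xi^\sigma+\pi^k,\ a^\sigma),\qquad f_\sigma=\mu h(y^\sigma)+\langle\pi^k,y^\sigma\rangle+\langle a^\sigma,z^\sigma\rangle.$$

The points $x^\sigma=(y^\sigma,z^\sigma)$ are defined recursively by the block update with these gradients.

Let $N_b(\sigma)$ count the occurrences of $b$. The counter of block $b$ has logarithm $\lambda^{N_b(\sigma)}$. Its register $j$ has logarithm

$$-\alpha\eta\lambda^{N_b(\sigma)}\sum_{\substack{i\equiv j\ (\mathrm{mod}\ d)\\ \sigma_i=b}}\lambda^{2i-N_b(\sigma_0\cdots\sigma_i)}.\tag{25}$$

Thus $\|\xi^\sigma\|_\infty\le1$ for $\eta\le1/2$. Also $z_b^\sigma=\delta e^{-\alpha S_b(\sigma)}\le\delta e^B\lambda^{4|\sigma|}$, so the data are bounded.

**Step 3: interpolation between words.** Take distinct $\sigma,\sigma'\in\mathcal W$. Put $k=\min(|\sigma|,|\sigma'|)$, $U=\xi^{\sigma'}-\xi^\sigma$ and $E=\pi^{|\sigma'|}-\pi^{|\sigma|}$. The left side of (23) minus its right side equals

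$$\sum_jy_j^\sigma\big[\mu\psi(U_j)-\psi(\mu U_j+E_j)-E_j\big]-\sum_bz_b^\sigma\big(e^{a_b^{\sigma'}-a_b^\sigma}-1\big).$$

On $[-2,2]$, the function $\mu\psi(a)-\psi(\mu a)=\mu e^a+1-\mu-e^{\mu a}$ is at least a positive multiple of $a^2$. The expression above is therefore at least

$$c_1\|U\|_\infty^2-C_1\|E\|_\infty-C_1\delta\lambda^{4k},\tag{26}$$

where $c_1,C_1>0$ do not depend on the words, $\eta$ or $\delta$.

If some count differs, then $\|U\|_\infty\ge(1-\lambda)\lambda^k$ and $\|E\|_\infty\le\eta\lambda^{2k}$. Hence (26) is nonnegative for small $\eta$ and $\delta$.

If all counts agree, then both words have length $k$ and $E=0$. Let $i$ be their first differing position, put $b=\sigma_i$, and compare the sums in (25) for register $i\bmod d$. Earlier terms cancel. Only $\sigma$ has the term $\lambda^q$ at position $i$, where $q=2i-N_b(\sigma_0\cdots\sigma_i)$. The later terms of $\sigma'$ sum to at most $\lambda^q\sum_{j\ge1}\lambda^{jd}\le\lambda^q/2$. Since $q+N_b(\sigma)\le2k$, we get

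$$\|U\|_\infty\ge\tfrac12\alpha\eta\lambda^{2k}.$$

Thus (26) is nonnegative once $\delta$ is small enough relative to $\eta^2$.

**Step 4: the minimizer.** Fix $\gamma_1\in(\gamma,\gamma_2)$ and add the data

$$x^*=(\mathbf 1,Mu),\qquad g^*=0,\qquad f_*=-M\gamma_1.$$

Condition (23) for $(\sigma,*)$ holds for large $M$, because all its terms except $M\gamma_1$ are uniformly bounded. For $(*,\sigma)$ it reads

$$-M\gamma_1-f_\sigma+\langle g^\sigma,x^\sigma\rangle\ge\langle x^*,e^{g^\sigma}-\mathbf 1\rangle.$$

By (24), the right side is $-M\gamma_2+O(1)$, uniformly in $\sigma$. So this condition also holds for large $M$.

Lemma 3 now provides an admissible objective with a bounded solution set and minimizer $x^*$. As long as the block word $\sigma$ remains in $\mathcal W$, the iterate is $x^\sigma$. Its error is $M\gamma_1+O(1)$, whereas $\|x^*\|_1=M+s(d+1)$. Taking $M$ large completes the proof. ∎
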